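# Online cache deployment and congestion-aware routing: the optimal competitive ratio for symmetric networks with polynomial costs

Claude

*Autonomous unpublished manuscript*

## Abstract

The operator of an elastic cache network has to deploy storage before knowing how demand will grow. We study the joint cache deployment, content placement and routing problem of Zhang and Yeh when $N$ unit-rate request streams arrive online and decisions are irrevocable. The topology is arbitrary, each link has the same cost function in both directions, and link and cache costs are convex with fixed degrees at most $p$ and $q$. We give a deterministic algorithm whose total cost is always within a factor $O((\log N/\log\log N)^q)$ of the integer optimum. We prove a matching lower bound for randomized algorithms. With linear cache prices this is the ratio of online facility location without congestion, so congestion costs only a constant factor.

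If $N$ is known, the streams arrive in random order, and no single stream congests a link, the expected ratio falls to $O((\log\log N)^q)$. For arbitrary convex costs on symmetric links, given $N$ and an upper bound on the optimum, the algorithm meets that bound using polylogarithmically more bandwidth and storage. Without symmetry, every online algorithm has ratio $\Omega(N)$.

## 1 Introduction

Caches relieve congested links, but they have to be paid for. Zhang and Yeh [1] formalized this tradeoff as the minimization of convex link costs plus convex cache costs over an arbitrary network, and asked when more cache is worth deploying. Their answer compares the price of storage at a node with the marginal cost of the traffic passing through it. They point out that this condition does not imply global optimality. It can in fact hold at a cost arbitrarily far above the optimum (Section 3.3).

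A further difficulty is that the question must be answered while demand is still growing. A copy that suits today's users may sit behind a link that tomorrow's users will saturate, and its price cannot be recovered.

With one item and linear link costs, this is online facility location, whose competitive ratio is $\Theta(\log N/\log\log N)$ [7, 8]. The known analyses use the fact that a nearby copy stays nearby. Under congestion this fails. The cost of reaching a copy rises with the traffic that it attracts, and also with the traffic of other items.

We show that the same ratio is nevertheless attainable. Each request stream receives a budget tied to the cost of serving it. A group of streams buys a copy when their budgets cover its price together with the congestion cost of a large multiple of their own traffic. That amplified traffic is never sent, but all later decisions count it as load. It guarantees that the purchased copies, taken together, have room to spare.

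Our contributions are the following. All upper bounds assume symmetric links.

- For convex costs of fixed degrees $p$ and $q$, we give a deterministic $O((\log N/\log\log N)^q)$-competitive algorithm. It does not know $N$, and its ratio does not depend on the network size, the catalog size or the cost coefficients.
- We prove that this ratio is optimal up to a constant, even if randomization and rerouting are allowed. For linear costs we also show that our tradeoff between routing and storage is tight. Symmetry cannot be dropped.
- For a known number of streams in random order, none of which congests a link by itself, we obtain the expected ratio $O((\log\log N)^q)$.
- We extend the guarantee to leased caches with long-lived streams that depart. Given $N$ and a bound on the optimum, we also extend it to arbitrary convex costs with polylogarithmic resource augmentation.

Section 2 reviews earlier work and Section 3 states the problem. Section 4 presents the algorithm. Sections 5 and 6 treat adversarial and stationary arrivals. Sections 7 and 8 close the paper, and the proofs are in the appendices.

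## 2 Related works

**Routing in cache networks.** Gallager [2] solved the routing problem with convex costs by a hop-by-hop method. Ioannidis and Yeh [3] approximate a joint routing and caching gain for linear costs, and Xie et al. [4] give guarantees for special cases with link capacities. Mahdian and Yeh [5] and Zhang and Yeh [1] extend Gallager's method to caching, without a multiplicative guarantee under dynamic routing. These works assume a fixed demand. Gupta et al. [6] give competitive algorithms for a single elastic cache.

**Online facility location.** Meyerson [7] obtained a logarithmic ratio for adversarial arrivals and a constant ratio for random order; see [11] for recent work on the latter. Fotakis [8] determined the adversarial ratio, and our lower bounds adapt his tree construction. Paying for facilities from client budgets follows [9, 10]. In all of these works, distances do not depend on traffic.

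**Online optimization with convex costs.** Greedy routing is competitive when the destinations are given [12, 13, 14]. Machine activation with load costs is a one-hop, directed relative of our problem. Its known ratios are polylogarithmic in the numbers of machines and jobs [15, 16]. Räcke [17] obtains polylogarithmic congestion for online replication with free storage.

The closest idea to ours is due to Antoniadis et al. [18]. They decide which links to power by letting randomly chosen requests route a large imaginary demand, and obtain polylogarithmic ratios. Our analysis also uses a standard device from local search [19], in which a client is rerouted through its optimal facility and another client.

The new step is to make amplified traffic part of the price of a copy, and to measure progress by the flow that can leave each optimal copy, in place of a distance. To our knowledge, no tight competitive ratio was known for facility location with link congestion, even for one item and quadratic costs.

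## 3 Model and problem formulation

### 3.1 Network and request streams

We use the network of [1]. The graph $\mathcal G=(\mathcal V,\mathcal E)$ is connected, and $(j,i)\in\mathcal E$ whenever $(i,j)\in\mathcal E$. Each item $k$ in the catalog $\mathcal C$ has unit size and a nonempty set of designated servers. A *holder* of $k$ is a designated server of $k$ or a node that caches a copy of it. Let $X_i$ be the number of copies at node $i$.

A *stream* requests one item at one node at unit rate. Streams are numbered $1,\dots,N$ in order of arrival, and we use the name of a stream for its node as well.

A *flow* is a finite nonnegative combination of walks, and its *value* is their total weight. A stream is served by a flow of value one from its node to holders of its item. Responses travel in the reverse direction, and $F_{ij}$ is their total rate on $(i,j)$.

### 3.2 Routing and cache deployment costs

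The total cost is
$$T=\sum_{(i,j)\in\mathcal E}D_{ij}(F_{ij})+\sum_{i\in\mathcal V}B_i(X_i).$$
All cost functions are convex, strictly increasing and zero at zero. A function $\varphi$ has *degree at most $p$* if $\varphi(\lambda x)\le\lambda^p\varphi(x)$ for all $\lambda\ge1$ and $x\ge0$. Polynomials of degree $p$ with nonnegative coefficients are examples. Unless stated otherwise, we assume:

- **Symmetry:** $D_{ij}=D_{ji}$ on every link.
- **Bounded degree:** every $D_{ij}$ has degree at most $p$ and every $B_i$ has degree at most $q$, for positive integers $p,q$.

The cost functions simulated in [1] have $p=3$ and $q=1$.

It is convenient to merge the two directions of a link. The *load* of a flow on an undirected link $e$ is the total weight of its traversals in either direction. In sums and inequalities we identify a flow with its load vector. Write
$$D(Z)=\sum_eD_e(Z_e),\qquad B(X)=\sum_iB_i(X_i),\qquad \Delta_Z(f)=D(Z+f)-D(Z).$$
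By convexity, $\Delta_Z(f)$ is nondecreasing in $Z$ and in $f$, and
$$\sum_l\Delta_Z(f_l)\le\Delta_Z\Big(\sum_lf_l\Big).\tag{1}$$
Merging directions changes little, because
$$D_e(x)+D_e(y)\le D_e(x+y)\le D_e(2x)+D_e(2y).\tag{2}$$

### 3.3 Problem formulation

When a stream arrives, an online algorithm may buy copies, and it must then fix a flow serving the stream. Copies and flows are permanent.

A *benchmark* is any integer placement, together with flows serving all $N$ streams, chosen with hindsight. We write $F^*$ and $X^*$ for its loads and cache sizes, and OPT for the least cost of a benchmark. This is the optimum of the integer problem in [1] at the final request rates. The competitive ratio is the worst value of $\mathbb E[T]/\mathrm{OPT}$.

Our flows can be converted into the hop-by-hop forwarding variables of [1]. It suffices to stop each walk at its first holder, sum the flows of each item, and cancel cycles. These steps only reduce the cost, as does any later reoptimization of the routing.

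**Two natural rules fail.** Take $n$ requesters with one stream each, all for the same item. Each is joined to the server by a link of cost $F$, and to a common hub by a link of cost $(F+F^2)/n$. Every copy costs $2$. A single copy at the hub gives total cost $4$.

If nothing is cached and all streams go directly to the server, the cost is $n$. Yet the modified condition of [1] holds: no traffic crosses the hub, and a requester would pay $2$ to save $1$.

Buying copies only at requesters, as Meyerson's uniform-price rule does, also fails. With $m\le n/2$ such copies, either a rate of $n/4$ crosses the server links, or a rate of $n/4$ crosses the hub links of the $m$ copies. The cost is at least $2m+\min\{n/4,\,n/(16m)\}=\Omega(\sqrt n)$.

## 4 Online algorithm

### 4.1 Algorithm overview

The algorithm keeps a *planning load* $Z$, which is the sum of the real flows and of certain reservations. Each stream $u$ has a budget $\alpha_u$, an unspent share $z_u\in[0,1]$, and an *amplification factor* $A_u$. The current price of a copy at $i$ is
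$$b_i=B_i(X_i+1)-B_i(X_i).$$
Let $b_{\min}=\min_iB_i(1)$ and $\varepsilon=1/(100p)$. We always require $A_u\ge2/\varepsilon$.

Let $i$ be a node that does not hold $k$. A *bid* for $k$ at $i$ specifies, for each stream $u$ for $k$ that has arrived, a share $s_u\in[0,z_u]$ and a flow $g_u$ of value $s_u$ from $u$ to $i$. The bid is *funded* if
$$\sum_us_u\alpha_u\ \ge\ b_i+\Delta_Z\Big(\sum_uA_ug_u\Big).\tag{3}$$

> **Algorithm 1: Amplified Reservation (AR).**
> Start with $Z=0$ and no copies. When stream $v$ for item $k$ arrives:
>
> 1. Set $\alpha_v\leftarrow0$ and $z_v\leftarrow1$.
> 2. Find a unit flow $f$ from $v$ to the holders of $k$ that minimizes $\delta=\Delta_Z(f)$.
> 3. Set $\alpha_v\leftarrow\max\{\alpha_v,\ \min\{\delta,\ 2\alpha_v+b_{\min}\}\}$.
> 4. If $\delta\le\alpha_v$, serve $v$ by $f_v=f$ and add $f$ to $Z$.
> 5. While there is a funded bid for $k$: buy its copy, subtract $s_u$ from each $z_u$, and add the reservation $\sum_uA_ug_u$ to $Z$.
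> 6. If $v$ is not yet served, return to line 2.

### 4.2 Intuitive interpretation

Condition (3) says when a copy is worth deploying. Its sponsors must be able to pay for it, and also for sending it $A_u$ times the traffic that they have.

Consider a copy $o$ of the optimal solution that AR has not bought, and the streams that it serves there. Their unspent budgets cannot add up to much, since otherwise they would fund a bid at $o$. The danger is that they keep spending their budgets on other copies.

Each such purchase, however, leaves a reservation behind. By symmetry, a later stream can travel to $o$, return along a sponsor's optimal route, and follow that sponsor's reservation. Adding an $\varepsilon$ fraction to all planning loads raises their cost only slightly. So, with a common factor $A$, one unit of spent share can accommodate $W=\varepsilon A$ units of later traffic. The flow that can leave $o$ in this way grows by a factor $W$ each time its streams are charged the price of $o$. This happens about $\log_WN$ times.

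### 4.3 Computational complexity

Line 2 is a single-commodity minimum-cost flow problem with convex costs. So is the search for a funded bid at a given node $i$: stream $u$ supplies at most $A_uz_u$ units, each earning a reward $\alpha_u/A_u$, and $i$ is the only sink.

Every pass that does not serve $v$ replaces $\alpha_v$ by $2\alpha_v+b_{\min}$. Between passes, $\delta$ changes only through purchases, and an item is bought at most $|\mathcal V|$ times. Hence the loop ends, after $O(1+\log(1+\alpha_v/b_{\min}))$ passes. Each pass and each purchase needs $O(|\mathcal V|)$ flow computations. Lemma 2 below bounds the budgets.

## 5 General case: adversarial arrivals

From now on $Z$, $X$, $b_i$ and $\alpha_v$ denote the values after $N$ arrivals. Put $\Lambda=\sum_v\alpha_v$.

### 5.1 A bound for every benchmark

The *checkpoint* of stream $v$ is the moment just before line 3 strictly increases $\alpha_v$ for the last time. If $\alpha_v$ stays zero, it is the moment after line 1. For $u\le v$, let $\sigma_u(v)$ be the value of $1-z_u$ at the checkpoint of $v$.

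**Lemma 1.** *We have $T\le D(Z)+B(X)\le2\Lambda$. Moreover, let $v$ be a stream for item $k$.*

*(a) If $h$ is a unit flow from $v$ to nodes that hold $k$ at its checkpoint, then $\alpha_v\le\Delta_Z(h)$.*

*(b) Every bid for $k$ at a node $i$ that is available at the checkpoint of $v$ satisfies*
$$\sum_us_u\alpha_u\le3b_i+2\Delta_Z\Big(\sum_uA_ug_u\Big).$$

See Appendix A for the proof.

Fix a benchmark. Let $f^*_{vo}$ be the part of the flow of $v$ that ends at the benchmark holder $o$, and let $\pi_{vo}$ be its value. Thus $\sum_o\pi_{vo}=1$. Define
$$f_v^*=\sum_of^*_{vo},\qquad \hat F=\sum_vA_vf_v^*.$$

Partition the pairs $(v,o)$ with $\pi_{vo}>0$ into *clusters*, so that all pairs in a cluster have the same item and the same holder $o$. We regard a cluster as a set of streams. Give each cluster $c$ an *allowance* $\mu_c\ge0$, with $\sum_c\mu_c\le1/8$. For $v\in c$, define
$$M(v)=\sum_{u\in c,\,u\le v}\pi_{uo}\sigma_u(v),\qquad
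K(v)=\varepsilon\sum_{u\in c,\,u<v}\pi_{uo}+\varepsilon\sum_{u\in c,\,u\le v}A_u\pi_{uo}\sigma_u(v).\tag{4}$$
Here $M(v)$ is the spent mass of the cluster, and $K(v)$ will be the value of a flow from $o$ to the algorithm's holders. Both are nondecreasing in $v$, and $K(v)\ge M(v)$.

Call $v\in c$ *pending* if, in the run of AR, node $o$ does not hold the item at the checkpoint of $v$. The pending streams form a prefix of $c$. This prefix is empty when $o$ is a designated server.

Divide the pending streams into *epochs*. An epoch starts at the first pending stream $a$ not yet covered, and contains all pending $v\ge a$ with
$$M(v)\le K(a)+\mu_c.\tag{5}$$
Let $J_c$ be the number of epochs of $c$, and let $J_i$ be the sum of $J_c$ over clusters whose holder is $i$.

**Lemma 2.** *For every benchmark, partition into clusters, and choice of allowances,*
$$T\le2\Lambda\le D(100p\,\hat F)+\sum_iB_i(600q\,J_i).$$

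Appendix B contains the proof. It remains to count epochs.

### 5.2 Competitive ratio

**Theorem 1.** *Assume symmetry and bounded degree. Let $W\ge2$ and $A_u=100pW$ for all $u$. After any $N$ arrivals, for every benchmark,*
$$T\le\sum_{(i,j)\in\mathcal E}D_{ij}(\lambda F^*_{ij})+\sum_{i\in\mathcal V}B_i(\kappa X_i^*),$$
*where $\lambda=2\cdot10^4p^2W$ and $\kappa=600q\,(5+\log_WN)$.*

With $W=2$ and linear cache prices, the cost is at most a constant times the benchmark's routing cost, plus $O(\log N)$ times its cache cost. Letting $W$ grow slowly gives our main result.

**Theorem 2.** *Assume symmetry and bounded degree, and let $A_u=100p\,(2+(\ln u)^{1/(2p)})$. After any $N\ge16$ arrivals,*
$$T\le C_{p,q}\Big(\frac{\log N}{\log\log N}\Big)^q\,\mathrm{OPT},$$
*where $C_{p,q}$ depends only on $p$ and $q$.*

Both theorems are proved in Appendix C. The constants are large, and we have not tried to optimize them.

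### 5.3 Lower bounds

**Theorem 3.** *The following hold for randomized online algorithms on sequences of at most $N$ streams, in tree networks with linear link costs.*

*(i) With symmetric links and $B_i(X)=X^q$, the competitive ratio is $\Omega_q((\log N/\log\log N)^q)$. This holds even if all streams may be rerouted at any time.*

*(ii) Let the links be symmetric, $B_i(X)=X$, $\lambda\ge2$ and $H\ge0$. Suppose that $\mathbb E[T]$ is always at most $\lambda$ times the routing cost plus $H$ times the cache cost of any benchmark. Then $1+H=\Omega(\log_\lambda N)$.*

*(iii) Without symmetry, the competitive ratio is $\Omega(N)$, even for one item and $B_i(X)=X$.*

For $q=1$ and fixed routes, part (i) is Fotakis's bound [8]. We prove all three parts in Appendix D. Parts (i) and (ii) match the dependence on $N$ in Theorems 2 and 1, respectively.

### 5.4 Corollaries

Queueing delays and hard capacities do not have bounded degree. They can be handled with resource augmentation.

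**Corollary 1.** *Let the links be symmetric. Let each cost be a nondecreasing, lower semicontinuous convex function with values in $[0,\infty]$, which is zero at zero, finite near zero, and not identically zero. Given $N\ge2$ and a finite $U>0$ with $U\ge\mathrm{OPT}$, an online algorithm achieves*
$$\sum_{(i,j)}D_{ij}(F_{ij}/\lambda')+\sum_iB_i(X_i/\kappa')\le U,$$
*where $\lambda'=O(\log^2|\mathcal V|)$ and $\kappa'=O(\log|\mathcal V|\log N)$.*

The next corollary lets demand and caches shrink. Suppose that storage is leased in periods of length $\tau$, and that a copy held at any moment of a period is billed for the whole period. Copies and routes may be changed between periods. Let $\mathrm{OPT}(t)$ be the optimum for the streams present at time $t$.

**Corollary 2.** *Assume symmetry and bounded degree. Suppose that every stream lasts at least $2\tau$, and that at most $N\ge16$ streams appear in any period. Restart the algorithm of Theorem 2 in each period. Its cost, integrated over time, is at most*
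$$O_{p,q}\big((\log N/\log\log N)^q\big)\int\mathrm{OPT}(t)\,dt.$$

The comparison here is with an operator who reconfigures continuously and is not bound by leases. Both corollaries are proved in Appendix E.

## 6 Special case: stationary arrivals

Suppose that an unknown multiset of $N$ streams arrives in uniformly random order. This includes streams drawn independently from an unknown distribution. A given stream is unlikely to arrive early, so early streams can be given much larger amplification factors.

A benchmark is *single-source* if it serves each stream from one holder, possibly over several paths. Let $\mathrm{OPT}_1$ be the least cost of such a benchmark.

For $\gamma\ge1$, we say that streams are *$\gamma$-light* if $D_{ij}(1)\le\gamma D'_{ij}(0)$ on every link. With $\gamma$ constant, this is what we mean by saying that no single stream congests a link. The costs $dF+d^2F^2+d^3F^3$ used in [1], with $d\le1$, satisfy this condition for $\gamma=3$.

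**Theorem 4.** *Assume symmetry and bounded degree. Let $N\ge16$ be known, and give the $t$-th arrival the factor $A_t=4\varepsilon^{-2}(N/t)^{1/(2p)}$. In uniformly random order,*
$$\mathbb E[T]\le C_{p,q}(\log\log N)^q\,\mathrm{OPT}_1.$$
*If streams are $\gamma$-light, then $\mathrm{OPT}_1\le O_p(\gamma)\,\mathrm{OPT}$.*

Appendix F gives the proof. We do not know whether this bound is tight.

## 7 Future directions

**Stationary arrivals.** Without congestion, random order admits a constant ratio for linear cache prices [7]. It remains open whether the factor $\log\log N$ in Theorem 4 can be removed.

**Short-lived streams.** Corollary 2 requires streams to outlast a billing period. For shorter streams, reservations made at different times need not be usable simultaneously, and our argument does not apply.

**Distributed operation.** AR needs one planning load per link and solves only single-commodity flow problems. A message-efficient protocol would have to test many candidate nodes at once.

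## 8 Conclusion

We determined the competitive ratio of joint cache deployment, placement and routing in symmetric networks with convex costs of bounded degree. Up to constants depending on the degrees, it is $(\log N/\log\log N)^q$, exactly as with linear link costs. A single rule attains it: deploy a copy when its users can pay for it and for a multiple of their own traffic.

## References

[1] J. Zhang and E. Yeh. Congestion-aware routing and content placement in elastic cache networks. arXiv:2303.01648, 2023.

[2] R. Gallager. A minimum delay routing algorithm using distributed computation. *IEEE Trans. Commun.* 25, 1977.

[3] S. Ioannidis and E. Yeh. Jointly optimal routing and caching for arbitrary network topologies. *ACM ICN*, 2017.

[4] T. Xie, S. Thakkar, T. He, P. McDaniel and Q. Burke. Joint caching and routing in cache networks with arbitrary topology. *IEEE Trans. Parallel Distrib. Syst.* 34, 2023.

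[5] M. Mahdian and E. Yeh. MinDelay: Low-latency joint caching and forwarding for multi-hop networks. *IEEE ICC*, 2018.

[6] A. Gupta, R. Krishnaswamy, A. Kumar and D. Panigrahi. Elastic caching. *SODA*, 2019.

[7] A. Meyerson. Online facility location. *FOCS*, 2001.

[8] D. Fotakis. On the competitive ratio for online facility location. *Algorithmica* 50, 2008.

[9] K. Jain and V. Vazirani. Approximation algorithms for metric facility location and $k$-median problems using the primal-dual schema and Lagrangian relaxation. *J. ACM* 48, 2001.

[10] D. Fotakis. A primal-dual algorithm for online non-uniform facility location. *J. Discrete Algorithms* 5, 2007.

[11] B. Peng and Z. G. Tang. Random-order online facility location beyond uniform opening costs. arXiv:2607.22496, 2026.

[12] J. Aspnes, Y. Azar, A. Fiat, S. Plotkin and O. Waarts. On-line routing of virtual circuits with applications to load balancing and machine scheduling. *J. ACM* 44, 1997.

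[13] B. Awerbuch, Y. Azar, E. Grove, M.-Y. Kao, P. Krishnan and J. Vitter. Load balancing in the $L_p$ norm. *FOCS*, 1995.

[14] A. Gupta, R. Krishnaswamy and K. Pruhs. Online primal-dual for non-linear optimization with applications to speed scaling. *WAOA*, 2012.

[15] Y. Azar, U. Bhaskar, L. Fleischer and D. Panigrahi. Online mixed packing and covering. *SODA*, 2013.

[16] Y. Azar et al. Online algorithms for covering and packing problems with convex objectives. *FOCS*, 2016.

[17] H. Räcke. Minimizing congestion in general networks. *FOCS*, 2002.

[18] A. Antoniadis, S. Im, R. Krishnaswamy, B. Moseley, V. Nagarajan, K. Pruhs and C. Stein. Hallucination helps: Energy efficient virtual circuit routing. *SIAM J. Comput.* 49, 2020.

[19] M. Korupolu, C. G. Plaxton and R. Rajaraman. Analysis of a local search heuristic for facility location problems. *J. Algorithms* 37, 2000.

## Appendix A: Proof of Lemma 1

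The real flows are part of $Z$, so (2) gives $T\le D(Z)+B(X)$. Serving $v$ increases $D(Z)$ by at most $\alpha_v$. By (3), a purchase increases $D(Z)+B(X)$ by at most $\sum_us_u\alpha_u$. Budgets never decrease, and each stream spends a total share of at most one. Hence $D(Z)+B(X)\le2\Lambda$.

If $\alpha_v=0$, part (a) is trivial. Otherwise, the last increase sets $\alpha_v$ to at most the value of $\delta$ at the checkpoint. Part (a) follows from the minimality of $\delta$, since the planning load only grows afterwards.

For (b), we first claim that no bid for $k$ is funded when line 2 is executed. After the first pass, line 5 ensures this. In the first pass $\alpha_v=0$, so removing $v$ from a funded bid would leave it funded. If $v$ is the first stream for $k$, this is impossible because $b_i>0$. Otherwise no bid was funded when line 5 last ended for $k$, and loads and prices have not decreased since then. This proves the claim.

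Let $\alpha'$ be the budget of $v$ at its checkpoint. Then $\alpha_v\le2\alpha'+b_{\min}$. By the claim and monotonicity,
$$\sum_{u<v}s_u\alpha_u+s_v\alpha'<b_i+\Delta_Z\Big(\sum_uA_ug_u\Big).$$
Doubling this inequality and using $s_vb_{\min}\le b_i$ gives (b). ∎

## Appendix B: Proof of Lemma 2

Consider a cluster $c$ with holder $o$, and an epoch with first stream $a$ and last stream $\ell$. For each $u$ in the epoch, split $\pi_{uo}$ into a *spent part* $\pi_{uo}\sigma_u(\ell)$ and an *unspent part* $\pi_{uo}(1-\sigma_u(\ell))$.

**Step 1: unspent parts.** For $u$ in the epoch, take
$$s_u=\pi_{uo}(1-\sigma_u(\ell)),\qquad g_u=(1-\sigma_u(\ell))f^*_{uo}.$$
Give all other streams share zero. Since $\ell$ is pending, this is a bid at $o$ available at the checkpoint of $\ell$. Apply Lemma 1(b) and sum over all epochs and clusters, using (1). The sum of all unspent parts, each weighted by the budget of its stream, is at most
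$$3\sum_iJ_ib_i+2\Delta_Z(\hat F).\tag{6}$$

**Step 2: exit flows.** For each cluster we create flows from $o$ to the algorithm's holders of the item.

- When $u\in c$ is served by $f_u$, join the reverse of $\varepsilon f^*_{uo}$ to $\varepsilon\pi_{uo}f_u$. Both flows have value $\varepsilon\pi_{uo}$.
- When $u\in c$ spends a share $s$ with flow $g$, join the reverse of $\varepsilon A_usf^*_{uo}$ to $\varepsilon A_u\pi_{uo}g$. Both flows have value $\varepsilon A_u\pi_{uo}s$.

Reversal preserves undirected loads. By (4), the exit flows of $c$ created before the checkpoint of $v\in c$ have total value $K(v)$.

Each stream spends a total share of at most one, and $\sum_o\pi_{uo}=1$. Also, $Z$ is the sum of all real flows and reservations. Therefore the exit flows of all clusters have total load at most
$$\varepsilon(F^*+\hat F)+\varepsilon Z.\tag{7}$$

**Step 3: spent parts.** Let $u$ lie in the epoch from $a$ to $\ell$. Spent shares only increase, so the spent parts of the streams of $c$ up to $u$ add up to at most $M(\ell)$. By (5),
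$$M(\ell)\le K(a)+\mu_c\le K(u)+\mu_c.$$

List the spent parts in order of arrival, and discard their first $\mu_c$ units, or all of them if there are fewer. Match the remaining mass, in this order, to equal amounts of exit flow in order of creation. We split flows proportionally where necessary. The last inequality shows that each stream receives only exit flow created before its own checkpoint. No portion of exit flow is used twice.

**Step 4: an alternative route for each stream.** We build a flow $h_v$ from $v$ to nodes that hold its item at its checkpoint. For each cluster in which $v$ is not pending, include $f^*_{vo}$. For each cluster in which it is pending, send its matched mass to $o$ along the corresponding fraction of $f^*_{vo}$, and continue along the exit flow matched to it.

Since $A_u\ge2/\varepsilon$, we have $F^*\le\varepsilon\hat F/2$. Thus (7) gives
$$\sum_vh_v\le F^*+\varepsilon(F^*+\hat F)+\varepsilon Z\le\varepsilon Z+\hat F/2.\tag{8}$$

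Let $y_v$ be the value of $h_v$. The missing amount $1-y_v$ consists of unspent parts and discarded mass. The discarded mass totals at most $1/8$, and each budget is at most $\Lambda$. By (6),
$$\sum_v(1-y_v)\alpha_v\le3\sum_iJ_ib_i+2\Delta_Z(\hat F)+\Lambda/8.\tag{9}$$

If $y_v\ge1/2$, Lemma 1(a) applied to $h_v/y_v$ gives $\alpha_v\le\Delta_Z(2h_v)$. Otherwise $\alpha_v\le2(1-y_v)\alpha_v$. Summing over $v$, and using (1), (8) and (9), we obtain
$$\Lambda\le5\Delta_Z(2\varepsilon Z+\hat F)+6\sum_iJ_ib_i+\Lambda/4.\tag{10}$$

**Step 5: bounded degree.** Let $\varphi$ be a cost function of degree at most $p$. By convexity,
$$\varphi((1+2\varepsilon)x+y)\le(1-\varepsilon)\,\varphi\Big(\frac{1+2\varepsilon}{1-\varepsilon}x\Big)+\varepsilon\varphi(y/\varepsilon)\le(1+4\varepsilon)^p\varphi(x)+\varepsilon\varphi(y/\varepsilon).$$
Since $(1+4\varepsilon)^p\le e^{0.04}<21/20$, it follows that
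$$\varphi((1+2\varepsilon)x+y)-\varphi(x)\le\frac{\varphi(x)}{20}+\frac{\varphi(100py)}{100}.\tag{11}$$

Applying (11) to the links gives
$$5\Delta_Z(2\varepsilon Z+\hat F)\le\frac{D(Z)}4+\frac{D(100p\hat F)}{20}.$$
For the caches, $6J_i$ is a nonnegative integer. Convexity, followed by (11) with $q$ in place of $p$, gives
$$6J_ib_i\le B_i(X_i+6J_i)-B_i(X_i)\le\frac{B_i(X_i)}{20}+\frac{B_i(600qJ_i)}{100}.$$

Let $R$ be the right-hand side in the lemma. Substituting in (10) and using Lemma 1,
$$\Lambda\le\frac{D(Z)+B(X)}4+\frac\Lambda4+\frac R{20}\le\frac{3\Lambda}4+\frac R{20}.$$
Hence $2\Lambda\le R$. ∎

## Appendix C: Proofs of Theorems 1 and 2

Let $n_c=\sum_{v\in c}\pi_{vo}$ be the mass of a cluster. Suppose that $\varepsilon A_u\ge W\ge2$ for all $u\in c$, and that $0<\mu_c\le n_c$. Then $K\ge WM$ on $c$.

Let $a_1,a_2,\dots$ be the first streams of the epochs. By (5),
$$M(a_{j+1})>K(a_j)+\mu_c\ge WM(a_j)+\mu_c.$$
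Thus $M(a_j)>W^{j-2}\mu_c$ for $j\ge2$. Since $M\le n_c$,
$$J_c\le2+\log_W(n_c/\mu_c).\tag{12}$$

**Theorem 1.** Use one cluster for each item and benchmark holder, with $\mu_c=n_c/(8N)$. The masses sum to $N$, so these allowances are admissible. Clusters of designated servers have no epochs. Hence (12) gives $J_i\le(5+\log_WN)X_i^*$. Also $\hat F=100pWF^*$. Lemma 2 and (2) complete the proof. ∎

**Theorem 2.** Put $t_0=\exp(\sqrt{\ln N})$. Split each of the preceding clusters into an early cluster, with streams $v\le t_0$, and a late cluster. Use allowances $n_c/(16t_0)$ for early clusters and $n_c/(16N)$ for late ones. Their sum is at most $1/8$.

For an early cluster, (12) with $W=2$ gives $J_c=O(\sqrt{\log N})$. For a late cluster we may take $W=2+(\ln N)^{1/(4p)}$, which gives $J_c=O(p\log N/\log\log N)$. By the degree bound, the cache term of Lemma 2 is
$$O_{p,q}\big((\log N/\log\log N)^q\big)\,B(X^*).$$

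Finally, $\hat F\le A_NF^*$ and $A_N^p=O_p(\sqrt{\log N})$. By (2), the routing term is $O_p(\sqrt{\log N})$ times the routing cost of the benchmark. ∎

## Appendix D: Proof of Theorem 3

We construct random inputs. By Yao's principle it suffices to consider deterministic algorithms.

Take a complete binary tree of depth $h\ge2$ whose root serves all items. A link between depths $l-1$ and $l$ costs $Qm^{-l}$ per unit of flow, for parameters $Q$ and $m$. Each item $k$ independently chooses a uniform path $v_{k,0},\dots,v_{k,h}$ from the root to a leaf. In phase $l=1,\dots,h$, there arrive $m^l$ streams for each item $k$, at the node $v_{k,l}$.

The benchmark caches $k$ at $v_{k,h}$. For $m\ge2$, its routing cost per item is at most $hQ/(m-1)$.

Call a phase $l<h$ *covered* for $k$ if, at its end, the algorithm has a copy of $k$ in the subtree of $v_{k,l}$. Let $G_k$ be the number of covered phases. In an uncovered phase, the streams of that phase for $k$ cost at least $Q$.

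In a covered phase, fix one such copy. With conditional probability at least $1/2$, it lies outside the subtree of $v_{k,l+1}$. Copies left behind in this way in different phases are distinct. So the expected number of copies of $k$ is at least $\mathbb E[G_k]/2$.

**(i)** Use $n=2^h$ items, $Q=h^q$ and $m=h^{q+1}+1$. The benchmark's cache size at each leaf is binomial with mean one. Its expected total cost is therefore $O_q(n)$, and this also bounds the expected optimum of every prefix.

If $\sum_k\mathbb E[G_k]\le n(h-1)/2$, some phase is uncovered for at least $n/2$ items in expectation. At the end of that phase, the expected cost is at least $nh^q/2$, however the streams are routed.

Otherwise the expected number of copies is at least $n(h-1)/4$. There are fewer than $2n$ nodes, so Jensen's inequality gives an expected cache cost of at least $2n((h-1)/8)^q$.

In both cases the ratio is $\Omega_q(h^q)$. There are at most $2nm^h$ streams, so we may take $h=\Theta_q(\log N/\log\log N)$.

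**(ii)** Use one item, $Q=1$ and $m=\lceil8\lambda\rceil+1$. The algorithm's expected cost is at least
$$\mathbb E[(h-1-G_1)+G_1/2]\ge(h-1)/2.$$
The assumed guarantee bounds it by $h/8+H$. Take the largest $h$ with $2m^h\le N$. If this $h$ is less than $2$, then $\log_\lambda N=O(1)$ and there is nothing to prove.

**(iii)** Use one item and one stream per phase, so that $N=h$. Charge responses $1$ per link when they move away from the root, and $1/h^2$ when they move toward it. The benchmark costs at most $2$. As in (ii), the algorithm pays at least $(h-1)/2$ in expectation. ∎

## Appendix E: Proofs of Corollaries 1 and 2

**Corollary 1.** Take $p=q=\lceil\log_2(|\mathcal E|+|\mathcal V|)\rceil$. Define $\eta(s)=s^p/p$ for $s\le1$, and $\eta(s)=s-1+1/p$ for $s\ge1$. This function is convex and has degree at most $p$. It satisfies $\eta(s)\le s$ and $\eta(2)\ge1$.

For a cost function $\varphi$, let $\bar x=\max\{x:\varphi(x)\le U\}$, which is positive and finite. Define
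$$\tilde\varphi(x)=\max\Big\{U(x/\bar x)^p,\ \sup_{0<u\le\bar x}\varphi(u)\,\eta(x/u)\Big\}.$$
The supremum is at most $Ux/\bar x$. Hence $\tilde\varphi$ is finite, convex, strictly increasing, zero at zero, and of degree at most $p$. For $0\le x\le\bar x$,
$$\varphi(x)\le\tilde\varphi(2x),\qquad\tilde\varphi(x/2)\le\varphi(x)+2^{-p}U.\tag{13}$$
For the first inequality take $u=x$. For the second, the first term and the terms with $u\ge x$ are at most $2^{-p}U$. The terms with $u<x$ are at most $\varphi(u)x/u\le\varphi(x)$.

Let $\lambda,\kappa$ be as in Theorem 1 with $W=2$. Run AR with the costs $\tilde D_{ij}(F/(2\lambda))$ and $\tilde B_i(X/(2\kappa))$. Theorem 1 and (13) give
$$\sum\tilde D_{ij}\Big(\frac{F_{ij}}{2\lambda}\Big)+\sum\tilde B_i\Big(\frac{X_i}{2\kappa}\Big)\le\sum\tilde D_{ij}\Big(\frac{F^*_{ij}}2\Big)+\sum\tilde B_i\Big(\frac{X_i^*}2\Big)\le2U.$$
By the first term in the definition of $\tilde\varphi$, each argument on the left is at most twice the corresponding $\bar x$. So (13) yields
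$$\sum D_{ij}\big(F_{ij}/(4\lambda)\big)+\sum B_i\big(X_i/(4\kappa)\big)\le2U.$$
By convexity, $\lambda'=8\lambda$ and $\kappa'=8\kappa$ suffice. ∎

**Corollary 2.** Let $R_j$ be the set of streams present at some moment of period $j$, and $P_j$ the set present throughout it. Present the streams of $R_j$ to AR as they appear, starting with those already active. Departures only reduce the real cost. Thus period $j$ costs at most $\tau\rho\,\mathrm{OPT}(R_j)$, where $\rho$ is the ratio in Theorem 2.

Each stream lasts at least $2\tau$, so $R_j\subseteq P_{j-1}\cup P_j\cup P_{j+1}$. Superimposing three optimal solutions gives
$$\mathrm{OPT}(R_j)\le3^{\max(p,q)}\sum_{l=j-1}^{j+1}\mathrm{OPT}(P_l).$$
Moreover, $\tau\,\mathrm{OPT}(P_l)$ is at most the integral of $\mathrm{OPT}(t)$ over period $l$. Summing over $j$ proves the claim. ∎

## Appendix F: Proof of Theorem 4

Fix an optimal single-source benchmark, chosen independently of the arrival order. Use one cluster for each item and holder, with all allowances zero. We bound the expectations of the two terms in Lemma 2.

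**Routing term.** For a stream $v$ of the multiset, let $t_v$ be its random position, and put $w_v=(N/t_v)^{1/(2p)}\ge1$. Then
$$\mathbb E[w_v^p]=\frac1N\sum_{t=1}^N\sqrt{N/t}\le2.$$
Put $\lambda=400p\varepsilon^{-2}$. On a link with $F_e^*>0$, convexity and the degree bound give
$$D_e(100p\hat F_e)\le\sum_v\frac{f^*_{v,e}}{F_e^*}D_e(\lambda w_vF_e^*)\le\sum_v\frac{f^*_{v,e}}{F_e^*}\,w_v^p\,D_e(\lambda F_e^*).$$
The expected routing term is therefore at most $2D(\lambda F^*)=O_p(\mathrm{OPT}_1)$.

**Cache term.** Fix a cluster with $n$ streams. Let $t(r)$ be the position of its $r$-th arrival. Let $r_j$ be the rank, within the cluster, of the first stream $a_j$ of epoch $j$.

All $\pi_{uo}$ equal one, and $A_t$ is nonincreasing. For $2\le j\le J_c-2$ we have $r_j\ge2$, so (4) and (5) give
$$M(a_{j+1})>K(a_j)\ge\varepsilon(r_j-1)\ge\varepsilon r_j/2,$$
$$r_{j+2}\ge M(a_{j+2})>K(a_{j+1})\ge\varepsilon A_{t(r_{j+1})}M(a_{j+1}).$$
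Consequently,
$$r_{j+2}\ge2\big(N/t(r_{j+2})\big)^{1/(2p)}\,r_j.\tag{14}$$

Define
$$\Gamma=\max\Big\{2,\ \max_{1\le r\le n}\frac{t(r)}N\sqrt{\frac nr}\Big\}.$$
We have $\mathbb E[t(r)]=r(N+1)/(n+1)\le rN/n$. Every rank $r$ has a rank $r'\in[r,2r]$ in the set $\{\min(2^l,n):l\ge0\}$. Bounding the inner maximum by a sum over this set gives
$$\mathbb E[\Gamma]\le2+\sqrt2\sum_{r'}\sqrt{r'/n}\le9.$$

Put $L_j=\ln(n/r_j)\in[0,\ln N]$. By (14),
$$L_j-L_{j+2}\ge\ln2+\frac1{2p}\max\{0,\ L_{j+2}/2-\ln\Gamma\}.$$
While $L_{j+2}\ge4\ln\Gamma$, this implies $L_j\ge(1+1/(8p))L_{j+2}$. There can be only $O(p\log\log N)$ such steps. Each later step decreases $L_j$ by at least $\ln2$, so there are $O(\log\Gamma)$ later steps. Hence
$$J_c=O(p\log\log N+\log\Gamma).$$
Since $\mathbb E[\Gamma]\le9$, it follows that $\mathbb E[J_c^q]=O_{p,q}((\log\log N)^q)$.

At most $X_i^*$ clusters contribute to $J_i$, and each $J_c$ is a nonnegative integer. If $X_i^*>0$, convexity and the degree bound give
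$$B_i(600qJ_i)\le\frac{(600q)^q}{X_i^*}\sum_{c\text{ at }i}J_c^q\,B_i(X_i^*).$$
Taking expectations proves the first assertion.

**Light streams.** Decompose the flows of an optimal benchmark into simple paths. Independently for each stream, choose one path with probability equal to its weight. The result is single-source and uses the same copies.

On a directed link, the new load $Y$ is a sum of independent Bernoulli variables whose total mean is the original load $F$. Expanding $Y^p$ according to which indices coincide gives $\mathbb E[Y^p]\le p^p\max\{F,F^p\}$.

If $F\ge1$, then $D_{ij}(Y)\le(1+(Y/F)^p)D_{ij}(F)$, whose expectation is at most $(1+p^p)D_{ij}(F)$.

If $F<1$, then $D_{ij}(Y)\le Y^pD_{ij}(1)$ because $Y$ is an integer. The expectation is at most
$$p^pF\,\gamma D'_{ij}(0)\le p^p\gamma\,D_{ij}(F).$$
Thus $\mathrm{OPT}_1\le(1+p^p)\gamma\,\mathrm{OPT}$. ∎
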